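\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\maxent}{\textsc{MaxEnt}}
\newcommand{\maxgent}{\textsc{MaxGEnt}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\RR}{\mathbb{R}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{An Invariance Characterization of\\ Maximum Generalized Entropy for Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The letters of a sequence can be counted directly, or after one chosen letter has been glued to its successor. We show that invariance under this change of description characterizes the maximization of Oikonomou's generalized entropy $G$. Suppose that, for every finite alphabet, a method of inference assigns a probability distribution to each polytope of non-negative vectors that excludes the origin. If the method respects renaming, conditioning, and gluing, then on each such polytope not contained in a coordinate axis it puts all its mass on the maximizer of $G$. We postulate no objective function, continuity, locality, or independence, and not even that the answer is a single vector. Ordinary \maxent{} follows as a special case. For symmetric priors that eventually charge every open set, concentration at the maximizer of $G$ on all full-dimensional problems is equivalent to asymptotic invariance under gluing. Symmetric upper semicontinuous criteria compatible with gluing are non-decreasing functions of $G$, which excludes I-divergence. For probability vectors and blocks of fixed length the analogous characterization is false, even for continuous methods.
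\end{abstract}

\noindent\textbf{Keywords:} maximum generalized entropy, axiomatic inference, concentration, prefix codes, invariance, I-divergence

\tableofcontents

\section{Introduction}\label{sec:intro}

Two kinds of argument are commonly given for the maximum entropy method, \maxent. One counts sequences and finds that most of those allowed by the constraints have nearly maximal entropy \cite{Jay82,OG16}. The other lists properties that inference ought to have and shows that they leave no alternative \cite{SJ80,PV90,Csi91}. For probability vectors the two agree.

For non-negative vectors of unknown sum they have so far disagreed. The axioms of Skilling \cite{Ski89} and Csisz\'ar \cite{Csi91} lead to minimizing the I-divergence $\sum_j (x_j\ln(x_j/v_j)-x_j+v_j)$ from a default vector $v$. Counting leads, as Oikonomou showed \cite{Oik16}, to \maxgent, the maximization of the generalized entropy
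\begin{equation}\label{eq:G}
 G(x)\triangleq |x|\,H(\chi),\qquad |x|\triangleq\sum_j x_j,\quad \chi\triangleq x/|x|,
\end{equation}
where $H$ is the Shannon entropy. The difficulty of giving I-divergence a combinatorial rationale is discussed in \cite{Csi96} and in \cite[\S2.5]{Oik16}. In the other direction, we know of no axiomatic basis for \maxgent.

In this paper we supply one, and show that the same invariance governs concentration. It expresses the idea that when the number of objects in a sequence is not given, what counts as one object is a convention.

\begin{example}\label{ex:first}
A message consists of short and long signals, $s$ and $l$, of durations 1 and 2. Only its total duration is known. With the counts measured in some large unit, say $x_s+2x_l=3$. A second observer reads the message from left to right and joins each $s$ to the signal after it, so that $s\,l\,l\,s\,s\,l$ becomes $(sl)(l)(ss)(l)$. Her symbols are $l,ss,sl$, and her constraint is $2y_l+2y_{ss}+3y_{sl}=3$. Her answer translates back by $x_s=2y_{ss}+y_{sl}$, $x_l=y_l+y_{sl}$. Three methods give the following values of $(x_s,x_l)$.
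\begin{center}
\begin{tabular}{|l|c|c|}\hline
 & first observer & second observer\\ \hline
least Euclidean norm & $(0.600,\ 1.200)$ & $(1.235,\ 0.882)$\\
least I-divergence from $(1,\dots,1)$ & $(1.000,\ 1.000)$ & $(1.328,\ 0.836)$\\
\maxgent & $(1.342,\ 0.829)$ & $(1.342,\ 0.829)$\\ \hline
\end{tabular}
\end{center}
The observers have the same information about the same message, but only in the last row do they agree.
\end{example}

To state the results we need some definitions. An \emph{alphabet} $\cA$ is a finite set with at least two elements, called letters or bins. A \emph{problem} is a non-empty polytope $\cC\subset\RR_+^{\cA}\setminus\{0\}$. It is \emph{degenerate} if it lies in a coordinate axis, where $G$ vanishes. Otherwise $G$ has a unique maximizer $x^*(\cC)$ on it (Proposition \ref{prop:slab}). For a degenerate problem we let $x^*(\cC)$ be its largest point.

\emph{Gluing} a letter $a\in\cA$ produces the alphabet
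\[
 \cA_a\triangleq(\cA\setminus\{a\})\cup\{aj : j\in\cA\}.
\]
Counts over $\cA_a$ determine counts over $\cA$ by the linear map $M$ with $Me_j=e_j$ and $Me_{aj}=e_a+e_j$. A problem $\cC$ becomes the problem $M^{-1}\cC\triangleq\{y\ge0: My\in\cC\}$. Every sequence over $\cA$ has exactly one reading over $\cA_a$, apart from at most one left-over letter, which disappears when the counts are scaled to real vectors.

A \emph{method} assigns to every problem $\cC$, on every alphabet, a Borel probability measure $P_\cC$ on $\cC$. Methods that select one vector are included as point masses. Writing $MP$ for the image of a measure $P$ under $M$, our axioms are:
\begin{description}
\item[A1 (renaming)] $P_{\sigma\cC}=\sigma P_\cC$ for every bijection $\sigma$ between alphabets.
\item[A2 (conditioning)] If $\cC'\subset\cC$ are problems and $P_\cC(\cC')>0$, then $P_{\cC'}=P_\cC(\,\cdot\mid\cC')$.
\item[A3 (gluing)] $MP_{M^{-1}\cC}=P_\cC$ for every gluing.
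\end{description}
For a method that selects one vector, A2 says that further constraints which the answer already satisfies do not change it. Our main result, Theorem \ref{th:main}, is this:
\begin{quote}
\maxgent{} satisfies A1--A3. Conversely, if a method satisfies A1--A3, then $P_\cC$ is the point mass at $x^*(\cC)$ for every non-degenerate problem $\cC$.
\end{quote}

We collect the needed properties of $G$ in \S\ref{sec:G}, construct our main tool in \S\ref{sec:chain}, and prove the theorem in \S\ref{sec:methods}. Theorem \ref{th:one} adds that A1 and A3 alone suffice for a single equality constraint with positive integer coefficients. In \S\ref{sec:conc} we turn to concentration. Theorem \ref{th:conc} shows that symmetric priors which eventually charge every open set concentrate at $x^*$ on all full-dimensional problems if and only if they satisfy A3 asymptotically. Theorem \ref{th:F} shows that symmetric upper semicontinuous criteria compatible with gluing are non-decreasing functions of $G$.

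\subsubsection*{Significance}

The established derivations of \maxent{} assume a form of locality, or subset independence, together with continuity or smoothness. Many also assume that separate information about two systems yields a product distribution. This last assumption is disputed, and under its weaker reading the Shore--Johnson axioms admit the R\'enyi entropies as well \cite{Uff95,JK19}. None of these assumptions appears in A1--A3. Since $G=H$ on probability vectors, they are not needed to derive \maxent, provided that the method also applies to counts.

The passage to counts is essential here. Gluing does not preserve the sum, so A3 cannot even be stated for probability vectors. Its natural substitute there, invariance under reading the sequence in blocks of fixed length, leaves room for other methods (Proposition \ref{prop:blocks}). Thus the extension proposed in \cite{Oik16} provides a justification for the method that it extends.

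The results also locate the obstacle to a combinatorial rationale for I-divergence. The number of sequences does not depend on how they are read, and no symmetric weighting that shares this property on the logarithmic scale has I-divergence as its exponent (Corollary \ref{cor:ld}). This does not count against I-divergence in other models. It is the exponent for independent Poisson counts, where the identity of a single object is part of the model.

\subsubsection*{Related work}

The closest results are the characterizations by Paris and Vencovsk\'a \cite{PV90} and by Csisz\'ar \cite{Csi91}, which, like ours, do not presuppose an objective function. A1, and A2 for methods that select one vector, are the renaming and obstinacy principles of \cite{PV90}. The general form of A2 is R\'enyi's axiom for conditional probabilities \cite{Ren55}. The recent derivation from reformulation invariance in \cite{TLV26} retains a locality axiom. The programme of determining probabilities by invariance is due to Jaynes \cite{Jay68}. Halpern and Koller \cite{HK04} showed that full representation independence, which includes refining the outcomes arbitrarily, is too much to ask of a useful method. Gluing is not such a refinement. A version of $G$ with priors, and further comparisons with I-divergence, are in \cite{Oik24}.

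Several ingredients of our proofs are borrowed. The invariance of $G$ itself is the familiar conservation of entropy under parsing, as in Abramov's formula \cite{Abr59}. Reducing a convex problem to a supporting half-space is Nash's device \cite{Nas50}. Exchanging the populations of two bins is the idea behind the passivity characterization of Gibbs states \cite{PW78,Len78}; there the product form for many copies is assumed, whereas here it is a conclusion. The chain of \S\ref{sec:chain} is a variant of Lazard elimination (see \cite{BPR10}), with the greedy choice used in Tunstall coding \cite{Tun67}. Theorem \ref{th:F} is similar in spirit to the theorem of Ornstein and Weiss \cite{OW07} on finitely observable invariants of processes.

\section{Gluing and the generalized entropy $G$}\label{sec:G}

Given a probability vector $p$ on $\cA$, call $h_j\triangleq-\ln p_j\in[0,\infty]$ the \emph{cost} of the letter $j$, and $h\cdot x$ the cost of the vector $x\ge0$, with $0\cdot\infty=0$. If $D$ denotes relative entropy, then for $x\ne0$
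\begin{equation}\label{eq:gibbs}
 h\cdot x=G(x)+|x|\,D(\chi\|p)\ \ge\ G(x),
\end{equation}
with equality only when $x$ is proportional to $p$. If $p$ has at least two positive elements and $0<\alpha<b$, we define the \emph{slab}
\[
 S(p;\alpha,b)\triangleq\{x\ge0:\ \alpha\le h\cdot x\le b\}.
\]
It is a problem, its points vanish wherever $p$ does, and by \eqref{eq:gibbs} its \maxgent{} vector is $bp/H(p)$. Every non-degenerate problem lies in a slab with the same solution:

\begin{proposition}\label{prop:slab}
On a non-degenerate problem $\cC$, the function $G$ has a unique maximizer $x^*$, and $G^*\triangleq G(x^*)>0$. Moreover $\cC\subset S(x^*/|x^*|;\alpha,G^*)$ for some $\alpha\in(0,G^*)$.
\end{proposition}

Under gluing, $p$ induces the probability vector $p^a$ on $\cA_a$ with $p^a_j=p_j$ and $p^a_{aj}=p_ap_j$. If $h^a$ is its cost vector, direct calculation gives
\begin{equation}\label{eq:lift}
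 Mp^a=(1+p_a)\,p,\qquad h^a\cdot y=h\cdot My .
\end{equation}
So gluing turns slabs into slabs. It also preserves $G$:

\begin{proposition}\label{prop:inv}
For every gluing and every non-zero $x\ge0$, $\max\{G(y):y\ge0,\ My=x\}=G(x)$. The method that selects $x^*(\cC)$ satisfies A1--A3.
\end{proposition}

Proofs not given in the text are in the Appendix.

\section{The gluing chain}\label{sec:chain}

Fix a probability vector $p$ with at least two positive elements, and let $h_{\min}$ and $h_{\max}$ be the least and greatest finite costs of a letter. A word $w$ has a length $|w|$, a count vector $\nu(w)$, a cost $h(w)=h\cdot\nu(w)$, and a probability $p(w)=e^{-h(w)}$. We write $K$ for positive constants which may change from line to line. They may depend on $p$ and on the parameters $\alpha,b,\varepsilon$, but not on the position in the chain that we now define.

Starting from $\cW_0=\cA$, we repeatedly glue a cheapest symbol. That is, $u_n$ is any word of least cost in $\cW_{n-1}$, and
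\[
 \cW_n\triangleq(\cW_{n-1}\setminus\{u_n\})\cup\{u_nw:w\in\cW_{n-1}\},\qquad t_n\triangleq h(u_n).
\]
Each $\cW_n$ is a prefix code over $\cA$ with $\sum_{w\in\cW_n}p(w)=1$. For $k\ge n$ the word $u_n$ is a proper prefix of a word of $\cW_k$, so the \emph{glued words} $u_1,u_2,\dots$ are distinct. Their costs are finite and non-decreasing, hence $t_n\to\infty$. A word created after step $n$ costs at least $2t_{n+1}$, and therefore
\begin{equation}\label{eq:present}
 k>n\ \text{ and }\ t_k<2t_{n+1}\quad\Longrightarrow\quad u_k\in\cW_n .
\end{equation}
For $y\in\RR_+^{\cW_n}$ let $\pi y\triangleq\sum_w y_w\nu(w)$ be the corresponding letter counts; $\pi$ is the composition of $n$ gluing maps. The cost of $y$ is $h\cdot y\triangleq\sum_w y_wh(w)=h\cdot\pi y$.

\subsection{The number of glued words}

There are roughly $e^t$ words of cost at most $t$. Up to polynomial factors, the chain glues as many.

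\begin{lemma}\label{le:count}
For every $t>0$,
\begin{equation}\label{eq:coef}
 \sum_{w:\,h(w)=t}\frac1{|w|}=\sum_{n,k\ge1:\ kt_n=t}\frac{(-1)^{k-1}}{k},
\end{equation}
where the first sum is over words on $\cA$. For $t\ge h_{\max}$, the number $N(t)\triangleq\#\{n:t_n\le t\}$ satisfies
\[
 e^t/(Kt)\le N(t)\le Kte^t .
\]
\end{lemma}

\subsection{Atypical words}

For $x\in\RR_+^\cA$ let $d(x)\triangleq\|x-|x|p\|_1$. This function is subadditive and homogeneous, and vanishes only on multiples of $p$. Given $\varepsilon>0$ and $R\ge0$, set
\[
 \psi(w)\triangleq\bigl(d(\nu(w))-\varepsilon|w|\bigr)_+,\qquad
 \Psi_R(y)\triangleq\sum_w y_w\,(\psi(w)-R)_+ .
\]
We call $w$ \emph{typical} if $\psi(w)=0$, and \emph{atypical} otherwise.

\begin{lemma}\label{le:atyp}\mbox{}
\begin{enumerate}
\item For some $\kappa>0$, at most $Ke^{(1-\kappa)t}$ atypical words have cost $\le t$. Consequently
\[
 r(T)\triangleq\sum_{n:\,t_n\ge T}t_ne^{-t_n}\psi(u_n)\to0\quad\text{as }T\to\infty.
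\]
\item If $y\in\RR_+^{\cW_n}$ and $y'=My\in\RR_+^{\cW_{n-1}}$, then $\Psi_R(y)\le\Psi_R(y')+y'_{u_n}\psi(u_n)$.
\item If $y\in\RR_+^{\cW_n}$ has finite cost, then
\[
 d(\pi y)\le\Bigl(\frac{\varepsilon}{h_{\min}}+\frac{R}{t_{n+1}}\Bigr)\,h\cdot y+\Psi_R(y).
\]
\end{enumerate}
\end{lemma}

We will use the lemma as follows. If each atypical $u_n$ has count at most $Kt_ne^{-t_n}$ at the moment it is glued, then $\Psi_R$ stays small along the chain, and this forces the letter counts to be proportional to $p$.

\section{Invariant methods of inference}\label{sec:methods}

We first show that an invariant method must solve slabs correctly, and then pass to general problems.

\subsection{Slabs}

Fix a slab $S_0=S(p;\alpha,b)$ and a gluing chain for $p$, and let $S_n\triangleq\{y\in\RR_+^{\cW_n}:\alpha\le h\cdot y\le b\}$, so that $S_n=M^{-1}S_{n-1}$. The next lemma uses only a weak form of symmetry, which will allow us to apply it again in \S\ref{sec:conc}.

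\begin{lemma}\label{le:key}
For $n\ge0$ let $P_n$ be a probability measure on $S_n$, with $MP_{n+1}=P_n$. Suppose that for every $n$, every transposition $\sigma$ of two words of finite cost in $\cW_n$, and every continuous $\varphi\ge0$,
\begin{equation}\label{eq:swap}
 \int\varphi(\sigma y)\,\mathbf 1\{\alpha<h\cdot\sigma y<b\}\,dP_n(y)\ \le\ \int\varphi\,dP_n .
\end{equation}
Then $P_0$ is the point mass at $bp/H(p)$.
\end{lemma}

\begin{proof}
Let $\bar y^{(n)}$ be the mean of $P_n$. Then $M\bar y^{(n+1)}=\bar y^{(n)}$ and $|\bar y^{(n)}|\le b/h_{\min}$.

\emph{Step 1: glued words have small counts.} We claim that for all large $k$
\begin{equation}\label{eq:small}
 \bar y^{(k-1)}_{u_k}\le Kt_ke^{-t_k}.
\end{equation}
Put $u=u_k$, $t=t_k$, and $n=N(2t/3)$. By \eqref{eq:present}, $\cW_n$ contains all the glued words with cost in $[t-\sqrt t,t+\sqrt t]$. By Lemma \ref{le:count}, both $N(t-1)-N(t-\sqrt t)$ and $N(t+\sqrt t)-N(t)$ are at least $e^t/(Kt)$. So there are $v,v'\in\cW_n$ with
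\[
 t-\sqrt t\le h(v)<t<h(v')\le t+\sqrt t,\qquad \bar y^{(n)}_v,\ \bar y^{(n)}_{v'}\le Kte^{-t}.
\]
Let $\sigma$ exchange $u$ with $v$, and let $\sigma'$ exchange $u$ with $v'$. Every $y\in S_n$ has $y_u\le b/t$. If $y_u>\max(y_v,y_{v'})$, then $\sigma$ lowers the cost of $y$ and $\sigma'$ raises it, each by a positive amount at most $b/\sqrt t<(b-\alpha)/2$. At least one of the two new costs therefore lies in $(\alpha,b)$. Hence on all of $S_n$
\[
 y_u\le y_v+y_{v'}+y_u\mathbf 1\{\alpha<h\cdot\sigma y<b\}+y_u\mathbf 1\{\alpha<h\cdot\sigma' y<b\}.
\]
Integrating, and using \eqref{eq:swap} with $\varphi(y)=y_v$ and $\varphi(y)=y_{v'}$, we get $\bar y^{(n)}_u\le2\bar y^{(n)}_v+2\bar y^{(n)}_{v'}$. The count of $u$ cannot increase when another word is glued, so $\bar y^{(k-1)}_u\le\bar y^{(n)}_u$. This proves \eqref{eq:small}.

\emph{Step 2: the direction.} Fix $\varepsilon>0$ and a large $n_0$, and let $R$ be the maximum of $\psi$ on $\cW_{n_0}$. Then $\Psi_R(\bar y^{(n_0)})=0$. By \eqref{eq:small} and part 2 of Lemma \ref{le:atyp}, $\Psi_R(\bar y^{(n)})\le Kr(t_{n_0})$ for all $n\ge n_0$. Since $P_0=\pi P_n$ and $\Psi_R$ is linear, part 3 gives
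\[
 \int d(x)\,dP_0(x)\le\frac{\varepsilon b}{h_{\min}}+\frac{Rb}{t_{n+1}}+Kr(t_{n_0}).
\]
Let $n\to\infty$, then $n_0\to\infty$, then $\varepsilon\to0$. It follows that $P_0$-almost every $x$ is proportional to $p$.

The hypotheses of the lemma also hold if we regard $\cW_n$ as the initial alphabet, with probability vector $p^{(n)}=(p(w))_{w\in\cW_n}$. So for every $n$, $P_n$-almost every $y$ is proportional to $p^{(n)}$.

\emph{Step 3: the size.} The cost has the same distribution under every $P_n$. Suppose that for some $\delta>0$ it is below $b-\delta$ with positive probability. Take $u,v',n$ as in Step 1, with $b/\sqrt t<\delta$. By Step 2, almost surely $y_u>y_{v'}$ and $\sigma'y$ is not proportional to $p^{(n)}$. Also $\alpha<h\cdot\sigma'y<b$ with positive probability. Now apply \eqref{eq:swap} to $\sigma'$ and $\varphi(y)=\|y-|y|p^{(n)}\|_1$. The left side is positive and the right side is 0, a contradiction. Hence the cost is almost surely $b$, and $x=bp/H(p)$.
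\end{proof}

\subsection{General problems}

\begin{theorem}\label{th:main}
The method that selects $x^*(\cC)$ satisfies A1--A3. If a method, defined for all problems on all alphabets, satisfies A1--A3, then $P_\cC$ is the point mass at $x^*(\cC)$ for every non-degenerate problem $\cC$.
\end{theorem}

\begin{proof}
The first statement is in Proposition \ref{prop:inv}. For the second, let $S_0\supset\cC$ be the slab of Proposition \ref{prop:slab}, and put $P_n=P_{S_n}$. By A3, $MP_{n+1}=P_n$.

To verify \eqref{eq:swap}, let $Q=S_n\cap\sigma S_n$. The left side of \eqref{eq:swap} is at most $\int_Q\varphi(\sigma y)\,dP_n$, so we may assume that $P_n(Q)>0$. Then $Q$ is a problem with $\sigma Q=Q$. By A2 and A1, $P_n(\,\cdot\mid Q)=P_Q$ is invariant under $\sigma$, and so
\[
 \int_Q\varphi(\sigma y)\,dP_n=\int_Q\varphi\,dP_n\le\int\varphi\,dP_n .
\]
By Lemma \ref{le:key}, $P_{S_0}$ is the point mass at $x^*(\cC)$. This point lies in $\cC$, so A2 gives $P_\cC=P_{S_0}$.
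\end{proof}

\begin{remark}
The proof also covers compact convex sets $\cC$, if these are admitted as problems. When the constraints include $|x|=1$, the conclusion is \maxent. Priors enter through multiplicities, as in \cite{Oik24}. If bin $j$ consists of $q_j$ elementary bins and only their total $x_j$ is constrained, the inferred totals maximize $G(x)+\sum_jx_j\ln q_j$. With $|x|=1$ this is the minimization of relative entropy from the rational prior $q/|q|$.
\end{remark}

\subsection{A single equality constraint}

For the problem of Example \ref{ex:first}, the conditioning axiom is not needed. The exponential form of the solution follows from invariance alone.

\begin{theorem}\label{th:one}
Consider, on all alphabets, only the problems $\cC=\{x\ge0:\ell\cdot x=b\}$ with $b>0$ and positive integers $\ell_j$. If a method for these problems satisfies A1 and A3, then $P_\cC$ is the point mass at $x^*(\cC)$. This is the point of $\cC$ proportional to $(e^{-\lambda\ell_j})_j$, where $\sum_je^{-\lambda\ell_j}=1$.
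\end{theorem}

\begin{proof}
The class of problems is closed under gluing. We may assume that the $\ell_j$ have no common factor. Take $p_j=e^{-\lambda\ell_j}$, let $P_n$ be the measure assigned to the problem on $\cW_n$, and let $\bar y^{(n)}$ be its mean. By A1, words of equal cost have equal mean counts.

By the renewal theorem \cite[Ch.~XIII]{Fel68}, $\sum_{h(w)=t}p(w)$ tends to $1/\sum_j\ell_jp_j>0$ as $t\to\infty$ through multiples of $\lambda$. So for large such $t$ there are at least $e^t/K$ words of cost $t$, each of length at most $t/h_{\min}$. In \eqref{eq:coef} the terms with $k\ge2$ contribute at most $N(t/2)\le Kte^{t/2}$. Hence at least $e^t/(Kt)$ glued words have cost exactly $t$. By \eqref{eq:present} they all belong to $\cW_{N(2t/3)}$, where each has mean count at most $Kte^{-t}$. This gives \eqref{eq:small}. The first paragraph of Step 2 above now shows that $P_0$-almost every $x$ is proportional to $p$. By \eqref{eq:gibbs}, the only such point of $\cC$ is $x^*(\cC)$.
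\end{proof}

\subsection{Examples}

We show that the hypotheses of Theorem \ref{th:main} cannot simply be omitted.

\begin{example}
Minimizing the I-divergence from $(1,\dots,1)$ satisfies A1 and A2, but not A3.

Next, give the letters unequal weights $q_j>1$, with $q_{aj}=q_aq_j$ for glued letters. Maximizing $G(x)+\sum_jx_j\ln q_j$ satisfies A2 and A3, but not A1.

Finally, let $h$ be the cost vector of $x^*(\cC)/|x^*(\cC)|$, and let $\cC^-$ be the face of $\cC$ on which $h\cdot x$ is least. By \eqref{eq:lift}, $(M^{-1}\cC)^-=M^{-1}(\cC^-)$. So selecting $x^*(\cC^-)$ satisfies A1 and A3, but it differs from \maxgent{} on every slab.
\end{example}

\begin{example}
If problems could contain the origin, A1--A3 would also hold for the method that selects $0$ whenever it is feasible and $x^*(\cC)$ otherwise.
\end{example}

One may ask for a version of the theorem within probability vectors. Reading a sequence in blocks of length $k$ replaces $\cA$ by $\cA^k$. A probability vector $y$ on $\cA^k$ determines the letter frequencies $Ly$, the average of its $k$ marginals. \maxent{} is invariant under this change, but so are other methods.

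\begin{proposition}\label{prop:blocks}
There is a rule $\Pi$, different from \maxent, that selects a point of every polytope of probability vectors on every alphabet, satisfies A1 and A2, is continuous in the Hausdorff metric, and satisfies $L\Pi(L^{-1}\cC)=\Pi(\cC)$ for every block length.
\end{proposition}

\section{Invariance and concentration}\label{sec:conc}

In \cite{Oik16} each count vector $\nu$ is weighted by its number of realizations $\#\nu=|\nu|!/\prod_j\nu_j!$, and concentration appears as the problem is scaled by a growing factor $c$. We now allow general weights.

A \emph{symmetric family of priors} consists of a locally finite Borel measure $\mu_c=\mu_c^\cA$ on $\RR_+^\cA$, for each alphabet $\cA$ and each $c=1,2,\dots$, invariant under permutations of $\cA$. The family is \emph{full} if every non-empty open set has positive measure for all large $c$. The counting weights give the full family that puts mass $\#\nu$ at $\nu/c$.

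\subsection{A necessary and sufficient condition for concentration}

Call a problem \emph{solid} if it has non-empty interior in $\RR^\cA$. The tolerances of \cite{Oik16} have the effect of giving a problem an interior.

\begin{theorem}\label{th:conc}
For a full symmetric family of priors the following are equivalent, the limits being weak limits as $c\to\infty$.
\begin{enumerate}
\item[(a)] For every solid problem $\cC$, on every alphabet, and every gluing,
\[
 M\bigl[\mu_c(\,\cdot\mid M^{-1}\cC)\bigr]-\mu_c(\,\cdot\mid\cC)\to0 .
\]
\item[(b)] For every solid problem $\cC$, on every alphabet, $\mu_c(\,\cdot\mid\cC)$ tends to the point mass at $x^*(\cC)$.
\end{enumerate}
\end{theorem}

Condition (a) does not assume that the posteriors concentrate, or even that they converge.

\begin{proof}
By \eqref{eq:lift}, a positive vector has a positive preimage under $M$, so $M^{-1}\cC$ is solid when $\cC$ is. Thus (b) implies (a), by Proposition \ref{prop:inv}.

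Assume (a), and first take a slab $S_0$ with $p>0$. All the $S_n$ are compact and solid. Any sequence of values of $c$ tending to infinity has a subsequence along which $\mu_c(\,\cdot\mid S_n)$ converges to some $P_n$ for every $n$. By (a), $MP_{n+1}=P_n$. By symmetry, $\mu_c(\,\cdot\mid S_n)$ satisfies \eqref{eq:swap}. So does $P_n$, because the integrand on the left is lower semicontinuous. Lemma \ref{le:key} now shows that (b) holds for $S_0$.

Write $x\succ z$ if $z$ has a neighborhood $V$ in $\RR_+^\cA$ such that $\mu_c(V)/\mu_c(U)\to0$ for every neighborhood $U$ of $x$. This relation is transitive. We claim that
\begin{equation}\label{eq:tangent}
 x>0,\quad z\ne0,\quad \nabla G(x)\cdot z<G(x)\quad\Longrightarrow\quad x\succ z .
\end{equation}
Indeed, $\nabla G(x)$ is the cost vector of $\chi=x/|x|$. For small $\alpha$, the slab $S(\chi;\alpha,G(x))$ contains a compact neighborhood of $z$ that avoids $x$, and on this slab the posteriors concentrate at $x$.

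Next we show that $x\succ z$ whenever $x>0$, $z\ne0$, and $G(z)<G(x)$. Choose $z'=z+(\delta,\dots,\delta)$ with $\delta>0$ and $G(z')<G(x)$. Since $\nabla G(z')>0$ and $\nabla G(z')\cdot z'=G(z')$, \eqref{eq:tangent} gives $z'\succ z$. Join $x$ to $z'$ by the smooth path
\[
 \gamma(\tau)=g(\tau)\,\chi(\tau)/H(\chi(\tau)),\qquad 0\le\tau\le1,
\]
where $\chi(\tau)$ runs linearly from $x/|x|$ to $z'/|z'|$ and $g(\tau)$ runs linearly from $G(x)$ to $G(z')$. Then $G(\gamma(\tau))=g(\tau)$, and $g'$ is a negative constant. Uniformly in $\tau$,
\[
 \nabla G(\gamma(\tau))\cdot\gamma(\tau+\Delta)=G(\gamma(\tau))+g'\Delta+O(\Delta^2).
\]
So \eqref{eq:tangent} applies to consecutive points of a fine subdivision of the path, and $x\succ z'\succ z$.

Finally, let $\cC$ be solid and let $Z\subset\cC$ be a compact set avoiding $x^*$. There is an interior point $x$ of $\cC$ with $G(x)>\max_ZG$. Then $x\succ z$ for all $z\in Z$, and $\cC$ is a neighborhood of $x$. Covering $Z$ by finitely many of the corresponding neighborhoods $V$ gives $\mu_c(Z)/\mu_c(\cC)\to0$. This is (b).
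\end{proof}

\begin{example}
By Stirling's formula, $\ln\#\nu=cG(\nu/c)+O(\ln c)$ when $\nu/c$ is bounded, so the counting weights satisfy (b). The Poisson weights $c^{|\nu|}/\prod_j\nu_j!$ also form a full symmetric family, but they concentrate at the point of least I-divergence from $(1,\dots,1)$. They must therefore violate (a), as Example \ref{ex:first} suggests.
\end{example}

\subsection{The possible entropy functions}

Our last theorem characterizes the function $G$ rather than its maximizer. It assumes no concavity, additivity, or homogeneity, and allows maximizers to be non-unique.

\begin{theorem}\label{th:F}
For each alphabet let $F_\cA:\RR_+^\cA\setminus\{0\}\to[-\infty,\infty]$ be upper semicontinuous and invariant under permutations of $\cA$. Suppose that for every gluing
\begin{equation}\label{eq:F}
 F_\cA(x)=\max\{F_{\cA_a}(y):\ y\ge0,\ My=x\}.
\end{equation}
Then each $F_\cA$ is a non-decreasing function of $G$. If $F_\cA$ is also finite and positively homogeneous of degree 1, it is a non-negative multiple of $G$.
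\end{theorem}

We drop the subscript on $F$. The main step, proved in the Appendix, is that a vector can be turned to any positive direction at constant cost without decreasing $F$.

\begin{lemma}\label{le:transfer}
Under the hypotheses of Theorem \ref{th:F}, let $p>0$ be a probability vector with costs $h$. Then for every non-zero $x\ge0$,
\[
 F\Bigl(\frac{h\cdot x}{H(p)}\,p\Bigr)\ge F(x).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:F}]
We must show that $G(x')\ge G(x)$ implies $F(x')\ge F(x)$. By upper semicontinuity we may replace $x'$ by $x'+(\delta,\dots,\delta)$, and so assume that $x'>0$ and $G(x')>G(x)$. The new point in Lemma \ref{le:transfer} has generalized entropy $h\cdot x$, which tends to $G(x)$ as $p\to x/|x|$. So after one application of the lemma we may also assume that $x>0$.

Take positive probability vectors $\chi^0=x/|x|,\ \chi^1,\dots,\chi^k=x'/|x'|$, and apply the lemma with $p=\chi^1,\dots,\chi^k$ in turn. We arrive at a multiple $z$ of $x'$ with $F(z)\ge F(x)$, and by \eqref{eq:gibbs}
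\[
 G(z)=G(x)\prod_{i=1}^k\Bigl(1+\frac{D(\chi^{i-1}\|\chi^i)}{H(\chi^{i-1})}\Bigr).
\]
For equally spaced $\chi^i$ the product is $1+O(1/k)$, so we can fix $k\ge2$ with $G(z)<G(x')$. As $\chi^1$ moves to the boundary of the simplex, the product varies continuously and tends to $\infty$. Some choice therefore gives $G(z)=G(x')$, that is, $z=x'$. The last statement of the theorem follows because $G$ is homogeneous.
\end{proof}

Equation \eqref{eq:F} is the contraction principle of large deviations. Given any speed $\omega_c\to\infty$, define the \emph{exponent} of a sequence of measures $\mu_c$ at $x\ne0$ by
\[
 F(x)\triangleq\inf_U\ \limsup_{c\to\infty}\ \frac1{\omega_c}\ln\mu_c(U),
\]
the infimum being over the neighborhoods $U$ of $x$.

\begin{corollary}\label{cor:ld}
Suppose that for a symmetric family of priors, and a fixed speed, $M\mu_c^{\cA_a}$ and $\mu_c^\cA$ have the same exponent for every gluing. Then on each alphabet the exponent is a non-decreasing function of $G$. In particular it is not the negative of an I-divergence, and if it has a unique maximizer on a non-degenerate problem, that maximizer is $x^*$.
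\end{corollary}

\section{Conclusion}

For counts of unknown sum, the axiomatic and the combinatorial approaches lead to the same method, once inference is required not to depend on how a sequence is divided into symbols. Together with renaming and conditioning, this requirement determines the solution of every non-degenerate problem, including its sum, and yields \maxent{} when the sum is fixed. The arguments use alphabets of unbounded size, and, unlike the bounds of \cite{Oik16} for the counting weights, Theorem \ref{th:conc} gives no rate. It would be useful to know how closely the axioms determine the inference when the size of the alphabet is bounded.

\appendix
\section{Proofs}

\subsubsection*{Proof of Proposition \ref{prop:slab}}

A non-degenerate problem is convex, so it contains a point with two positive coordinates, and $G^*>0$. Let $x^*$ be any maximizer, $p=x^*/|x^*|$, and $x\in\cC$. The one-sided derivative of $G$ at $x^*$ in the direction $x-x^*$ is $h\cdot x-G^*$ if $x$ vanishes wherever $p$ does, and $+\infty$ otherwise. By optimality, $h\cdot x\le G^*$ on $\cC$. Since $G^*>0$, all the costs $h_j$ are positive. As $\cC$ is compact and excludes 0, the cost is bounded below on $\cC$ by some $\alpha\in(0,G^*)$. So $\cC$ lies in the slab, on which $x^*$ is the only maximizer by \eqref{eq:gibbs}. (Uniqueness was shown by another argument in \cite{Oik16}.)

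\subsubsection*{Proof of Proposition \ref{prop:inv}}

Take $p=x/|x|$. If $My=x$, then \eqref{eq:gibbs} and \eqref{eq:lift} give $G(y)\le h^a\cdot y=h\cdot x=G(x)$, with equality for $y=|x|p^a/(1+p_a)$. Hence $G$ has the same maximum on $\cC$ and on $M^{-1}\cC$, and $M$ takes maximizers to maximizers. This proves A3 for non-degenerate problems. If the maximum is 0, both problems lie in axes, and $M$ takes the largest point of one to the largest point of the other. A1 is immediate. For A2, if $x^*(\cC)\in\cC'\subset\cC$, then $x^*(\cC)$ is still the unique maximizer in $\cC'$, or in the degenerate case still the largest point.

\subsubsection*{Proof of Lemma \ref{le:count}}

For $\beta>1$ let $f_n(\beta)=\sum_{w\in\cW_n}e^{-\beta h(w)}$. The definition of $\cW_n$ gives
\[
 1-f_n(\beta)=(1+e^{-\beta t_n})\,(1-f_{n-1}(\beta)).
\]
We have $f_0(\beta)<1$, and $f_n(\beta)\le e^{-(\beta-1)t_{n+1}}\to0$. Therefore $\prod_n(1+e^{-\beta t_n})=1/(1-f_0(\beta))$. Taking logarithms and expanding both sides,
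\[
 \sum_{n,k\ge1}\frac{(-1)^{k-1}}{k}e^{-\beta kt_n}=\sum_{i\ge1}\frac{f_0(\beta)^i}{i}=\sum_{w\ne\emptyset}\frac{e^{-\beta h(w)}}{|w|}.
\]
These Dirichlet series converge absolutely for $\beta>1$ and have finitely many exponents in each bounded interval. So their coefficients agree, which is \eqref{eq:coef}.

The words of a given length have total probability 1, so at most $e^t$ of them have cost $\le t$. Such words have length at most $t/h_{\min}$. Hence at most $te^t/h_{\min}$ non-empty words have cost $\le t$, which gives the upper bound.

For the lower bound, sum \eqref{eq:coef} over all costs up to $t$. The partial sums of the alternating harmonic series are at most 1, so
\[
 N(t)\ge\sum_{0<h(w)\le t}\frac1{|w|}\ge\frac{h_{\min}}{t}\,\#\{w:0<h(w)\le t\}.
\]
An infinite sequence of independent letters with distribution $p$ almost surely has a prefix with cost in $(t-h_{\max},t]$. The words with cost in this interval thus have total probability at least 1, and so there are at least $e^{t-h_{\max}}$ of them.

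\subsubsection*{Proof of Lemma \ref{le:atyp}}

1. Let $m=|\cA|$. By Hoeffding's inequality, the atypical words of length $i$ have total probability at most $2me^{-2i\varepsilon^2/m^2}$. A word with cost in $(t/2,t]$ has length at least $t/(2h_{\max})$ and probability at least $e^{-t}$. So at most $Ke^{(1-\kappa)t}$ such words are atypical, for some $\kappa\in(0,1/2)$. The words of cost at most $t/2$ number at most $Kte^{t/2}$, and the first claim follows. Since $\psi(u_n)\le2|u_n|\le2t_n/h_{\min}$, the series defining $r(0)$ converges, and its tails tend to 0.

2. Write $\psi_R=(\psi-R)_+$ and $u=u_n$. Subadditivity of $d$ gives $\psi(uw)\le\psi(u)+\psi(w)$, hence $\psi_R(uw)\le\psi(u)+\psi_R(w)$. With $w$ ranging over $\cW_{n-1}$,
\[
 \Psi_R(y)\le\sum_{w\ne u}(y_w+y_{uw})\psi_R(w)+y_{uu}\psi_R(u)+\psi(u)\sum_wy_{uw}.
\]
The claim follows because $y'_w=y_w+y_{uw}$ for $w\ne u$, and $y'_u=y_{uu}+\sum_wy_{uw}$.

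3. Every word satisfies $d(\nu(w))\le\varepsilon|w|+R+\psi_R(w)$. Therefore $d(\pi y)\le\varepsilon|\pi y|+R|y|+\Psi_R(y)$. Finally, $|\pi y|\le h\cdot y/h_{\min}$ and $|y|\le h\cdot y/t_{n+1}$.

\subsubsection*{Proof of Proposition \ref{prop:blocks}}

Let $\eta(\chi)=H(\chi)/\ln|\cA|$. For a probability measure $\rho$ on the simplex, define
\[
 \Phi(\rho)=\int_0^1\sqrt{\rho\{\eta\ge\tau\}}\ d\tau .
\]
This functional is concave and weakly continuous, so it has a maximizer $\rho_\cC$ among the measures whose mean lies in $\cC$.

The maximizer is unique. By strict concavity of the square root, two maximizers give $\eta$ the same distribution. They can thus be coupled as random vectors $\chi^1,\chi^2$ with $\eta(\chi^1)=\eta(\chi^2)$. The distribution of $(\chi^1+\chi^2)/2$ has mean in $\cC$, and by strict concavity of $H$ it has larger $\Phi$ unless $\chi^1=\chi^2$ almost surely.

Let $\Pi(\cC)$ be the mean of $\rho_\cC$. It is the unique maximizer on $\cC$ of the symmetric function $J(\chi)=\max\{\Phi(\rho):\rho\text{ has mean }\chi\}$, so A1 and A2 hold. The function $J$ is finite, concave, and upper semicontinuous on a simplex, hence continuous \cite[Theorem 10.2]{Roc70}. Together with uniqueness, this makes $\Pi$ continuous.

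For blocks, $H(y)\le kH(Ly)$, so $\eta(y)\le\eta(Ly)$, with equality when $y=\chi^{\otimes k}$. Any measure $\rho'$ with mean in $L^{-1}\cC$ therefore has $\Phi(\rho')\le\Phi(L\rho')\le\Phi(\rho_\cC)$, and the image of $\rho_\cC$ under $\chi\mapsto\chi^{\otimes k}$ attains this bound. Thus $\Pi(L^{-1}\cC)=\int\chi^{\otimes k}d\rho_\cC$, which $L$ maps to $\Pi(\cC)$.

Lastly, let $\cC=\{q\}$ with $q$ positive and not uniform. Put mass $\theta$ at the uniform vector, and the rest at a point $q+O(\theta)$ chosen to keep the mean at $q$. Compared with the point mass at $q$, this changes $\Phi$ by $(1-\eta(q))\sqrt\theta+O(\theta)$, which is positive for small $\theta$. So $\rho_\cC$ is not a point mass, and for $k=2$ we get $\Pi(L^{-1}\cC)\ne q\otimes q$. But $q\otimes q$ is the \maxent{} vector of $L^{-1}\cC$.

\subsubsection*{Proof of Lemma \ref{le:transfer}}

Put $b=h\cdot x$ and take a gluing chain for $p$. Fix $\varepsilon>0$. By Lemmas \ref{le:count} and \ref{le:atyp}, for all large $t$ there are at least $e^t$ typical glued words with cost in $(t,t+\sqrt t\,]$. Take any $n_0$ so large that this holds for $t\ge T\triangleq t_{n_0}$, and that $T\ge400$.

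By \eqref{eq:F} there is $y^{(n_0)}\in\RR_+^{\cW_{n_0}}$ with $\pi y^{(n_0)}=x$ and $F(y^{(n_0)})=F(x)$. For $n>n_0$ we obtain $y^{(n)}$ from $y=y^{(n-1)}$ in two moves.
\begin{description}
\item[Exchange.] Among the typical glued words with cost in $(t_n,t_n+\sqrt{t_n}\,]$, all of which lie in $\cW_{n-1}$ by \eqref{eq:present}, let $v$ have the least count. If $u_n$ is atypical and $y_{u_n}>y_v$, let $\delta_n=y_{u_n}-y_v$ and exchange these two counts. Otherwise let $\delta_n=0$ and do nothing.
\item[Lift.] Let $y^{(n)}$ be a preimage under $M$ of the resulting vector, with the same value of $F$.
\end{description}
Both moves preserve $F$. So by \eqref{eq:F} the vectors $x^{(n)}=\pi y^{(n)}$ satisfy $F(x^{(n)})\ge F(x)$.

We first bound the cost $B_n=h\cdot y^{(n)}$. A lift preserves it, and the exchange at step $n$ increases it by at most $\delta_n\sqrt{t_n}$; in particular $B_n$ is non-decreasing. Consider
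\[
 Z(y)=|y|+\sum_{w\text{ atypical}}y_w .
\]
The exchange decreases $Z$ by $\delta_n$. A lift decreases the first term of $Z$ by the total count of the new words $u_nw$, and increases the second by at most that amount. Hence for every $k>n_0$
\[
 \sum_{i\ge k}\delta_i\le Z(y^{(k-1)})\le2|y^{(k-1)}|\le2B_{k-1}/t_k .
\]
Grouping the steps $i\le n$ according to the interval $[2^jT,2^{j+1}T)$ that contains $t_i$, we get
\[
 B_n-b\le\sum_{j\ge0}\frac{2B_n}{2^jT}\sqrt{2^{j+1}T}\le\frac{10B_n}{\sqrt T}.
\]
Therefore
\begin{equation}\label{eq:drift}
 b\le h\cdot x^{(n)}\le\frac{b}{1-10/\sqrt T}\le2b .
\end{equation}

Next we bound the deviation from $p$. Let $R$ be the maximum of $\psi$ on $\cW_{n_0}$, so that $\Psi_R(y^{(n_0)})=0$. An exchange moves count to a typical word, so it does not increase $\Psi_R$. The word $v$ has the least count among at least $e^{t_n}$ words. So if $u_n$ is atypical, its count just before the lift is at most $(2b/h_{\min})e^{-t_n}$. Parts 2 and 3 of Lemma \ref{le:atyp} now give
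\begin{equation}\label{eq:dev}
 d(x^{(n)})\le\frac{2b\varepsilon}{h_{\min}}+\frac{2bR}{t_{n+1}}+\frac{2b}{h_{\min}}\,r(T).
\end{equation}
Choose $\varepsilon$ small, then $n_0$ large, then $n$ large. By \eqref{eq:drift} and \eqref{eq:dev}, the points $x^{(n)}$ come arbitrarily close to $bp/H(p)$. The lemma follows by upper semicontinuity.

\subsubsection*{Proof of Corollary \ref{cor:ld}}

The exponents $F_\cA$ are symmetric, and upper semicontinuous by their definition. By Theorem \ref{th:F} it suffices to show that the exponent of $M\mu_c^{\cA_a}$ at $x$ equals the maximum of $F_{\cA_a}$ on the compact set $M^{-1}\{x\}$. It is at least this maximum because $M$ is continuous. Conversely, let $\xi$ exceed the maximum. Cover $M^{-1}\{x\}$ by finitely many open sets $V$ with $\limsup_c\omega_c^{-1}\ln\mu_c(V)<\xi$. Since $|y|\le|My|$, their union contains $M^{-1}U$ for some neighborhood $U$ of $x$. As $\omega_c\to\infty$, the exponent at $x$ is at most $\xi$.

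For the last two claims, the negative of an I-divergence tends to $-\infty$ along every positive ray, while $G$ increases; and $x^*$ maximizes every non-decreasing function of $G$.

\end{document}
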